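\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\dim}{\mathrm{dim}}
\newcommand{\Dim}{\mathrm{Dim}}

\title{Finite-State Relative Dimension and block entropy rates:\\
  a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-state relative dimension (Nandakumar, Pulari and S (2023))
measures how well a finite automaton can bet on a sequence $X$ while it
reads a second sequence $Y$ through a bounded window. Its authors proved
that, for sequences over finite alphabets, it equals the block entropy
rate of $X$ conditioned on $Y$, and that the relative strong dimension
equals the corresponding upper rate. We give a short, self-contained
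proof of both equalities. Each direction takes the average of a finite
family of betting rules, and the only inequality we quote is the one
between the arithmetic and geometric means. The same argument covers
gamblers with one account and gamblers with several.

We also include the deductions of the strengthened Wall's theorem and of
van Lambalgen's theorem for normality, which are due to the same authors.
\end{abstract}

\section{Introduction}

The finite-state dimension of Dai, Lathrop, Lutz and Mayordomo
\cite{DLLM} is a number between $0$ and $1$ which records how quickly a
gambler with finite memory can make money on an infinite sequence. Asking
for success at all large times, instead of infinitely often, gives the
finite-state strong dimension \cite{AHLM}. Bourke, Hitchcock and
Vinodchandran \cite{BHV}, building on Ziv and Lempel \cite{ZL}, expressed
finite-state dimension through the entropies of block frequencies.
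Nandakumar, Pulari and S \cite{NPS} gave the gambler a sliding window on
an oracle sequence. Their main theorem (Theorems 1 and 2 of \cite{NPS})
identifies the two resulting relative dimensions with limits of
\emph{conditional} block entropy rates.

The main difficulty is that block frequencies need not converge, so that
one automaton has to compete with a distribution which keeps changing.
The proof in \cite{NPS} perturbs distributions to make them positive,
covers the probability simplex by compactness, and controls the error by
a reverse Pinsker inequality. This yields a gambler with many accounts,
and the reduction to one account is referred to \cite{DLLM}. The converse
builds a second gambler and analyses entropies conditioned on its state.
Shen \cite{Shen} gave a more conceptual proof, written for binary
sequences, by extending his work with Kozachinskiy \cite{KS}. He connects
gambling and entropy with three further characterizations: automatic
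complexity, superadditive complexity measures and finite-state a priori
complexity. His tools include finite families of prefix codes, an
inequality for doubling the block length and the uniform continuity of
entropy. Akhil S \cite{Akhil} shortened the argument of \cite{NPS} for
ordinary finite-state dimension with no oracle, using a rational
approximation to a limit point of the block frequencies.

In this work we prove the theorem of \cite{NPS} directly, for both
dimensions and for arbitrary finite alphabets (with at least two symbols
to bet on). We treat block entropy as a maximum likelihood, and we use
twice the fact that the average of $N$ nonnegative numbers is at least
$1/N$ times each of them. To build a gambler, we average the empirical
distributions of all segments of $m$ blocks. Their number is polynomial
in $m$, they are rational, and every segment has an \emph{exact}
likelihood maximizer among them. So no distribution has to be
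approximated, and there is no need for compactness, continuity or codes.
The gambler has one account, does not depend on the sequences, and serves
for both dimensions. To bound a given gambler, we average over the
situations in which it can enter a block. Their number does not depend on
the block length.

The devices we use are not new, and our contribution is the short proof
obtained by combining them. Counting empirical distributions is the
method of types \cite{CT}. Dominating the maximum likelihood by a single
distribution is a basic idea of universal coding, see Shtarkov
\cite{Shtarkov}, and Cover and Ordentlich \cite{CO} use mixtures in this
way for betting with side information. Restarting a universal scheme to
keep its memory finite goes back at least to \cite{ZL}, and Feder
\cite{Feder} carried the theory of \cite{ZL} over to gambling. Merhav
\cite{Merhav} recently used universal codes on segments of fixed length
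to attain the upper block entropy rate in a thermodynamic setting.
Restarting an average amounts to sharing out capital among accounts at
regular intervals, a known way of merging gamblers (compare
\cite{DLLM,KS,Shen}). Our average over starting situations is a close
relative of the maximum over starting states in \cite{KS,Shen}.

Sections \ref{sec:dimension} and \ref{sec:entropy} contain the whole
proof. In Sections \ref{sec:ap} and \ref{sec:wall} we follow the chain
rule argument of \cite{NPS} to recover its two principal applications,
the strengthened Wall's theorem and van Lambalgen's theorem for
normality. We do not reprove the additional characterizations in
\cite{Shen}.

\section{Preliminaries}

Let $\Sigma_1$ and $\Sigma_2$ be nonempty finite alphabets, with
$b=|\Sigma_1|\geq 2$. \emph{All logarithms are to base $b$.} We write
$\Sigma^n$, $\Sigma^{<n}$ and $\Sigma^\infty$ for the strings of length
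$n$, the shorter strings and the infinite sequences over an alphabet
$\Sigma$, and $\lambda$ for the empty string. Positions start at $0$. We
put $X[i:j]=X[i]\cdots X[j-1]$, $X[:n]=X[0:n]$ and $[n]=\{0,\dots,n-1\}$.

The product $Y_1\times\dots\times Y_n$ of sequences has the tuple
$(Y_1[t],\dots,Y_n[t])$ at position $t$. The interleaving of $A$ and $B$
is $A\oplus B=A[0]B[0]A[1]B[1]\cdots$.

\section{Finite-State Relative Gamblers and Dimension}
\label{sec:dimension}

We recall the model of \cite{NPS}.

\begin{definition}
A \emph{finite-state relative gambler} $G$ with $K\geq1$ accounts and
window length $w\geq1$ consists of
\begin{itemize}
\item a finite set $Q$ of states, with an initial state $q_0$,
\item a transition function
  $\delta:Q\times\Sigma_2^w\times\Sigma_1\to Q$,
\item for each $j\in[K]$, $q\in Q$ and $y\in\Sigma_2^w$, a rational
  probability distribution $\beta_j(q,y,\cdot)$ on $\Sigma_1$, whose
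  values are called bets,
\item initial capitals $c_0,\dots,c_{K-1}\geq0$, scaled to have sum $1$.
\end{itemize}
On $X\in\Sigma_1^\infty$ with oracle $Y\in\Sigma_2^\infty$, it visits the
states $q_{t+1}=\delta(q_t,Y[t:t+w],X[t])$. Its \emph{$s$-gale} is
\[
d^{(s)}_{G,Y}(X[:n])=b^{sn}B_G(n),\qquad\text{where}\qquad
B_G(n)=\sum_{j\in[K]}c_j\prod_{t<n}\beta_j(q_t,Y[t:t+w],X[t]).
\]
\end{definition}

\begin{definition}
The \emph{finite-state relative dimension} $\dim_{FS}^Y(X)$ is the
infimum of the $s\geq0$ such that
$\limsup_n d^{(s)}_{G,Y}(X[:n])=\infty$ for some $G$. The
\emph{finite-state relative strong dimension} $\Dim_{FS}^Y(X)$ is defined
with $\liminf$ in place of $\limsup$.
\end{definition}

Uniform bets show that both dimensions are at most $1$. An oracle over a
one-letter alphabet is called \emph{trivial}, and gives the usual
$\dim_{FS}(X)$ and $\Dim_{FS}(X)$.

We restate the definition in terms of the \emph{loss}
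$L_G(n)=-\log B_G(n)\in[0,\infty]$. Put
\[
\underline{\rho}(G)=\liminf_{n\to\infty}\frac{L_G(n)}{n},\qquad
\overline{\rho}(G)=\limsup_{n\to\infty}\frac{L_G(n)}{n}.
\]
The dependence on $X$ and $Y$ is left implicit.

\begin{lemma}\label{lem:loss}
We have $\dim_{FS}^Y(X)=\inf_G\underline{\rho}(G)$ and
$\Dim_{FS}^Y(X)=\inf_G\overline{\rho}(G)$, and likewise if only
single-account gamblers are allowed on both sides. For any $\ell\geq1$,
both $\underline{\rho}(G)$ and $\overline{\rho}(G)$ can be computed along
the multiples of $\ell$.
\end{lemma}

\begin{proof}
The $s$-gale equals $b^{\,n(s-L_G(n)/n)}$. It is unbounded if
$s>\underline{\rho}(G)$, and only if $s\geq\underline{\rho}(G)$. It tends
to infinity if $s>\overline{\rho}(G)$, and only if
$s\geq\overline{\rho}(G)$. This gives the first claim. Bets are at most
$1$, so $L_G$ is nondecreasing. Hence for $k\geq1$ and
$k\ell\leq n<(k+1)\ell$,
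\[
\frac{L_G(k\ell)}{(k+1)\ell}\leq\frac{L_G(n)}{n}
\leq\frac{L_G((k+1)\ell)}{k\ell},
\]
and the second claim follows since $(k+1)/k\to1$.
\end{proof}

\section{Block entropy rates and the characterization of relative
dimension}
\label{sec:entropy}

\subsection{Relative block entropy as a maximum likelihood}

Let $x=u_0\cdots u_{k-1}$ and $y=v_0\cdots v_{k-1}$, with blocks
$u_i\in\Sigma_1^\ell$ and $v_i\in\Sigma_2^\ell$. Let $N(u,v)$ count the
indices $i$ with $(u_i,v_i)=(u,v)$, and let $N(v)=\sum_uN(u,v)$.

\begin{definition}[\cite{NPS}]
The $\ell$-length block entropy rate of $x$ relative to $y$ is
\[
H_\ell(x|y)=-\frac{1}{k\ell}\sum_{u,v:\,N(u,v)>0}
N(u,v)\log\frac{N(u,v)}{N(v)}.
\]
For infinite sequences, the lower and upper rates are
\[
H_\ell(X|Y)=\liminf_{k\to\infty}H_\ell(X[:k\ell]\mid Y[:k\ell]),\qquad
\overline{H}_\ell(X|Y)=\limsup_{k\to\infty}
H_\ell(X[:k\ell]\mid Y[:k\ell]).
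\]
\end{definition}

We omit a trivial oracle from this notation.

An \emph{$\ell$-rule} $p$ assigns to each $v\in\Sigma_2^\ell$ a
probability distribution $p(\cdot|v)$ on $\Sigma_1^\ell$. We apply it to
longer strings block by block:
\[
p(x|y)=\prod_{i<k}p(u_i|v_i).
\]
For fixed $y$, this is a probability distribution on $\Sigma_1^{k\ell}$.
The \emph{empirical $\ell$-rule} of $(x,y)$ is $e(u|v)=N(u,v)/N(v)$,
where $e(\cdot|v)$ is taken to be uniform if $N(v)=0$. The next lemma is
Gibbs' inequality, and it is all that we need to know about entropy in
this section.

\begin{lemma}\label{lem:likelihood}
Let $e$ be the empirical $\ell$-rule of
$(x,y)\in\Sigma_1^{k\ell}\times\Sigma_2^{k\ell}$. For every $\ell$-rule
$p$,
\[
p(x|y)\leq e(x|y)=b^{-k\ell H_\ell(x|y)}.
\]
\end{lemma}

\begin{proof}
The equality restates the definition of $H_\ell(x|y)$. The $k$ ratios
$p(u_i|v_i)/e(u_i|v_i)$ have sum
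\[
\sum_{u,v:\,N(u,v)>0}N(v)\,p(u|v)\leq\sum_vN(v)=k.
\]
By the inequality of arithmetic and geometric means, their product is at
most $1$.
\end{proof}

\subsection{Bounding dimension by entropy}

The first average is over empirical rules.

\begin{lemma}\label{lem:upper}
Let $\ell,m\geq1$ and $D=|\Sigma_1|^\ell|\Sigma_2|^\ell$. There is a
single-account gambler $G$ such that for all $X$, $Y$ and $k\geq1$,
\[
L_G(k\ell)\leq k\ell\,H_\ell(X[:k\ell]\mid Y[:k\ell])
+\lceil k/m\rceil\,D\log(m+1).
\]
\end{lemma}

\begin{proof}
Put $w=m\ell$, and let $E$ be the set of empirical $\ell$-rules of pairs
in $\Sigma_1^w\times\Sigma_2^w$. Each is determined by $D$ counts between
$0$ and $m$, so $|E|\leq(m+1)^D$. For $y\in\Sigma_2^w$, define a rational
probability distribution on $\Sigma_1^w$ by
\[
r_y(x)=\frac{1}{|E|}\sum_{e\in E}e(x|y).
\]
The empirical rule of $(x,y)$ itself belongs to $E$. So Lemma
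\ref{lem:likelihood} gives $r_y(x)>0$, and $r_y(x)\geq p(x|y)/|E|$ for
\emph{every} $\ell$-rule $p$. For $z\in\Sigma_1^{<w}$, let $r_y(z)$ be the
sum of $r_y(x)$ over the extensions $x\in\Sigma_1^w$ of $z$. Summing the
last inequality over these extensions, we get
\begin{equation}\label{eq:segment}
r_y(z)\geq\frac{p(z\mid y[:|z|])}{|E|}
\qquad\text{whenever } |z|\in\{\ell,2\ell,\dots,m\ell\}.
\end{equation}

The gambler has window length $w$. It treats $X$ in segments of length
$w$, storing the window seen at the start of the segment and the symbols
read since then. Formally,
$Q=\{q_0\}\cup(\Sigma_2^w\times\Sigma_1^{<w})$. In state $(y,z)$ it
ignores the current window and bets $r_y(za)/r_y(z)$ on each
$a\in\Sigma_1$. On reading $a$, it moves to $(y,za)$ if $|za|<w$, and to
$q_0$ otherwise. In state $q_0$ with window $y$, it bets and moves as in
state $(y,\lambda)$.

Since $r_y(\lambda)=1$, the bets along a prefix $z$ of a segment multiply
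to $r_y(z)$. The string $X[:k\ell]$ consists of $\lceil k/m\rceil$
segments, of which the last may be incomplete. Multiplying
\eqref{eq:segment} over them, with the same $p$ in each, gives
\[
B_G(k\ell)\geq|E|^{-\lceil k/m\rceil}\,p(X[:k\ell]\mid Y[:k\ell]).
\]
Choose $p$ to be the empirical $\ell$-rule of $(X[:k\ell],Y[:k\ell])$ and
take logarithms.
\end{proof}

\subsection{Bounding entropy by dimension}

The second average is over the data, other than the two blocks
themselves, on which the bets inside a block depend.

\begin{lemma}\label{lem:lower}
Let $G$ have $K$ accounts, state set $Q$ and window length $w$, and put
$C=K|Q||\Sigma_2|^{w-1}$. For all $X$, $Y$ and $k,\ell\geq1$,
\[
k\ell\,H_\ell(X[:k\ell]\mid Y[:k\ell])\leq L_G(k\ell)+k\log C.
\]
\end{lemma}

\begin{proof}
For $\theta=(j,q,z)\in[K]\times Q\times\Sigma_2^{w-1}$,
$u\in\Sigma_1^\ell$ and $v\in\Sigma_2^\ell$, let $p_\theta(u|v)$ be the
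product of the bets which account $j$ places on the symbols of $u$, when
$G$ starts in state $q$ with oracle string $vz$. Summing over the symbols
of $u$ from last to first shows that $p_\theta$ is an $\ell$-rule. Let
$p$ be the $\ell$-rule which is the average of these $C$ rules.

In the run on $X$ and $Y$, the bets of any one account on a pair of
blocks $(u_i,v_i)$ multiply to $p_\theta(u_i|v_i)$ for some $\theta$, and
this is at most $C\,p(u_i|v_i)$. Multiply over the first $k$ blocks and
sum over the accounts with weights $c_j$. By Lemma \ref{lem:likelihood},
\[
B_G(k\ell)\leq C^k\,p(X[:k\ell]\mid Y[:k\ell])
\leq C^k\,b^{-k\ell H_\ell(X[:k\ell]\,\mid\,Y[:k\ell])}.
\]
Taking logarithms completes the proof.
\end{proof}

The characterization now follows by passing to the limit.

\begin{theorem}[\cite{NPS}, Theorems 1 and 2]\label{thm:main}
For all $X\in\Sigma_1^\infty$ and $Y\in\Sigma_2^\infty$, the limits below
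exist, and
\begin{align*}
\dim_{FS}^Y(X)&=\lim_{\ell\to\infty}H_\ell(X|Y)
  =\inf_{\ell\geq1}H_\ell(X|Y),\\
\Dim_{FS}^Y(X)&=\lim_{\ell\to\infty}\overline{H}_\ell(X|Y)
  =\inf_{\ell\geq1}\overline{H}_\ell(X|Y).
\end{align*}
Neither dimension changes if only single-account gamblers are allowed.
\end{theorem}

\begin{proof}
Let $\alpha$ be the relative dimension defined using single-account
gamblers only, so that $\dim_{FS}^Y(X)\leq\alpha$. Divide the
inequalities of Lemmas \ref{lem:upper} and \ref{lem:lower} by $k\ell$ and
take $\liminf_k$. By Lemma \ref{lem:loss}, for all $\ell$ and $m$ and for
every gambler $G$,
\[
\alpha\leq H_\ell(X|Y)+\frac{D\log(m+1)}{m\ell}
\qquad\text{and}\qquad
H_\ell(X|Y)\leq\underline{\rho}(G)+\frac{\log C}{\ell}.
\]
Here $D$ does not depend on $m$, and $C$ does not depend on $\ell$. In
the first inequality let $m\to\infty$. In the second let $\ell\to\infty$,
and then take the infimum over $G$. We obtain
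\[
\limsup_{\ell\to\infty}H_\ell(X|Y)\leq\dim_{FS}^Y(X)\leq\alpha
\leq\inf_{\ell\geq1}H_\ell(X|Y)\leq\liminf_{\ell\to\infty}H_\ell(X|Y),
\]
so all five quantities are equal. Taking $\limsup_k$ in place of
$\liminf_k$ gives the same chain with $\overline{H}_\ell$,
$\overline{\rho}$ and $\Dim_{FS}^Y$.
\end{proof}

\subsection{Several oracles}

Dimensions and entropy rates relative to $Y_1,\dots,Y_n$ are, by
definition, those relative to $Y_1\times\dots\times Y_n$. As $\Sigma_2$
was arbitrary, Theorem \ref{thm:main} includes this case, which is
Theorem 3 of \cite{NPS}. The order of the oracles does not matter. Adding
an oracle cannot increase either dimension, since a gambler may ignore
it.

\section{Relative dimensions of A. P. subsequences}
\label{sec:ap}

From now on $\Sigma$ is a finite alphabet with $b\geq2$ symbols. For
$X\in\Sigma^\infty$, $d\geq1$ and $a\in[d]$, let
$A_{d,a}=X[a]X[a+d]X[a+2d]\cdots$ be the subsequence along an arithmetic
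progression (A. P.). The applications rest on the following two
inequalities from \cite{NPS}.

\begin{lemma}\label{lem:chain}
Let $\sigma$ be a permutation of $[d]$. Put $S_i=A_{d,\sigma(i)}$ and
$Z_i=S_0\times\dots\times S_{i-1}$, with $Z_0$ trivial. For every
$j\in[d]$,
\[
\sum_{i\in[d]}\dim_{FS}^{Z_i}(S_i)\;\leq\;d\cdot\dim_{FS}(X)\;\leq\;
\dim_{FS}^{Z_j}(S_j)+\sum_{i\neq j}\Dim_{FS}^{Z_i}(S_i).
\]
In particular, $\dim_{FS}(X)=1$ if and only if $\dim_{FS}^{Z_j}(S_j)=1$
for every $j\in[d]$.
\end{lemma}

\begin{proof}
Choose $t\in[k]$ uniformly at random, and let
$U_i=S_i[t\ell:(t+1)\ell]$. The block $X[td\ell:(t+1)d\ell]$ is a fixed
rearrangement of the symbols of $U_0,\dots,U_{d-1}$. The chain rule for
Shannon entropy \cite{CT},
$\mathsf{H}(U_0,\dots,U_{d-1})=\sum_i\mathsf{H}(U_i\mid
U_0,\dots,U_{i-1})$, therefore reads, after division by $\ell$,
\[
d\cdot H_{d\ell}(X[:kd\ell])
=\sum_{i\in[d]}H_\ell(S_i[:k\ell]\mid Z_i[:k\ell]).
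\]
The lower limit of a finite sum of bounded sequences is at least the sum
of their lower limits. It is at most the lower limit of any one of them
plus the upper limits of the others. Apply this as $k\to\infty$, and then
let $\ell\to\infty$ using Theorem \ref{thm:main}. This gives both
inequalities. The last claim follows because every dimension in them is
at most $1$.
\end{proof}

\section{The theorems of Wall and van Lambalgen for relative normality}
\label{sec:wall}

A sequence $X\in\Sigma^\infty$ is \emph{normal} if, for every $\ell$,
each string of length $\ell$ has limiting frequency $b^{-\ell}$ among the
disjoint $\ell$-length blocks of $X$. This is equivalent to
$\dim_{FS}(X)=1$ \cite{SS,BHV}. Indeed, by Theorem \ref{thm:main} the
latter says that $H_\ell(X[:k\ell])\to1$ for every $\ell$, and the
entropy of distributions on a finite set tends to its maximum exactly
when they tend to the uniform distribution. We call $X$ \emph{normal
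relative to} $Y$ if $\dim_{FS}^Y(X)=1$.

Wall \cite{Wall} proved that normality passes to A. P. subsequences. The
relative form of his theorem is an equivalence.

\begin{theorem}[\cite{NPS}]
A sequence $X\in\Sigma^\infty$ is normal if and only if, for every
$d\geq2$ and $a\in[d]$, the sequence $A_{d,a}$ is normal relative to the
oracles $\{A_{d,i}:i\in[d],\ i\neq a\}$.
\end{theorem}

\begin{proof}
If $X$ is normal, apply Lemma \ref{lem:chain} with $\sigma(d-1)=a$ and
$j=d-1$. For the converse, fix any one $d\geq2$ and let $\sigma$ be the
identity. Removing oracles cannot decrease dimension, so
$\dim_{FS}^{Z_j}(S_j)=1$ for every $j$. By Lemma \ref{lem:chain}, $X$ is
normal.
\end{proof}

The case of two subsequences gives the analogue for normality of van
Lambalgen's theorem on Martin-L\"of randomness \cite{vL}.

\begin{theorem}[\cite{NPS}]
For $A,B\in\Sigma^\infty$, the following are equivalent.
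\begin{enumerate}
\item $A\oplus B$ is normal.
\item $A$ is normal, and $B$ is normal relative to $A$.
\item $B$ is normal, and $A$ is normal relative to $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply the last claim of Lemma \ref{lem:chain} to $X=A\oplus B$ with
$d=2$, once for each permutation of $\{0,1\}$.
\end{proof}

\end{document}
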